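# KUHN–TUCKER CONDITIONS BEYOND PROPER EFFICIENCY FOR NONSMOOTH MULTIOBJECTIVE OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shao and Tsujioka (2000) gave a maximum principle with positive weights on all objectives for properly efficient solutions of control problems that are Lipschitz in the state. Proper efficiency implies that the compact set $Z$ of limiting directions of unbounded trade-off is empty. We prove that positive weights exist whenever $Z$ is empty *or disconnected*. Closed terminal and integral constraints are allowed, provided the process is normal. No weaker condition on $Z$ alone suffices, since every nonempty connected candidate for $Z$ occurs at an efficient solution without positive weights. For two objectives, at a normal efficient solution, every positive number between the two one-sided trade-off rates is a ratio of weights. For strictly differentiable data, the exact condition is that $Z$ is not star-shaped.

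*Key Words and Phrases:* Multiobjective optimal control, Improperly efficient solution, Nonsmooth maximum principle, Positive multipliers, Connectedness.

## 1. Introduction

We study the following problem with $k\ge2$ objectives and $l\ge0$ constraint functionals.

$$
\begin{aligned}
(MCP):\quad \text{Minimize}:\quad &F(x,u)=(F_1(x,u),\dots,F_k(x,u))\\
\text{subject to}:\quad &\dot x(t)=\Phi(t,x(t),u(t)),\quad u(t)\in U(t)\quad a.e.,\\
&x(0)\in D,\qquad \bar F(x,u)\in S.
\end{aligned}
$$

Here $x\in AC([0,1],R^m)$, $U(t)\subset R^n$, $D\subset R^m$, $S\subset R^l$, and

$$
J(x,u):=(F(x,u),\bar F(x,u))=\int_0^1G(t,x(t),u(t))\,dt+g(x(1))\in R^k\times R^l .
$$

A *control* is a measurable selection of $U$. A *process* $\pi=(x,u)$ consists of a control and a solution of the differential equation, with $x(0)\in D$ and $G(\cdot,x,u)$ integrable. It is *admissible* if also $\bar F(\pi)\in S$. The main problem of Shao and Tsujioka (2000) is the case $l=0$, and their problem with inequality constraints is the case $S=-R^l_+$.

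Fix an admissible process $\pi_*=(x_*,u_*)$, and put $y(\pi):=F(\pi)-F(\pi_*)$ and $f:=(\Phi,G)$.

DEFINITION 1.1. The process $\pi_*$ is

(i) *efficient* if no admissible $\pi$ satisfies $y(\pi)\in-R^k_+\setminus\{0\}$;

(ii) *properly efficient* if, for some $K>0$ and all admissible $\pi$,

$$
\min_i y_i(\pi)+K\max_i y_i(\pi)\ge0. \tag{1.1}
$$

We add the word *weakly-local* when only processes with $\|x-x_*\|_\infty$ small are compared.

Condition (1.1) restates the definition of Geoffrion (1968). To describe how it can fail, we record the directions in which the objectives can move. For a function $\varphi$ of $x$, let $\|\varphi\|_{t,r}$ be the sum of its supremum norm and its Lipschitz constant on the closed ball of radius $r$ about $x_*(t)$. Let $\mathcal U_r$ be the set of controls with $\int_0^1\|f(t,\cdot,u(t))\|_{t,r}dt<\infty$. For processes with controls in $\mathcal U_r$, set

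$$
d_r(\pi,\pi'):=\|x-x'\|_\infty+\int_0^1\|f(t,\cdot,u(t))-f(t,\cdot,u'(t))\|_{t,r}\,dt .
$$

We write $\pi_j\to\pi_*$ if, for some $r>0$, all the controls lie in $\mathcal U_r$ and $d_r(\pi_j,\pi_*)\to0$. The same is then true for every smaller $r$. For example, suppose that $\|f(t,\cdot,v)\|_{t,r}$ has an integrable bound independent of $v\in U(t)$. Then it suffices that $x_j\to x_*$ uniformly and $\operatorname{meas}\{u_j\ne u_*\}\to0$.

DEFINITION 1.2. Let $T^0$ be the set of all limits of $y(\pi_j)/|y(\pi_j)|$, where the $\pi_j$ are admissible, $\pi_j\to\pi_*$ and $y(\pi_j)\neq0$. Let $T$ be the closure of $T^0$. The *set of improper directions* at $\pi_*$ is

$$
Z:=T\cap(-R^k_+).
$$

In an improper direction some objective decreases while the losses in all the others are negligible by comparison. Weakly-local proper efficiency therefore gives $Z=\emptyset$.

The question of positive weights goes back to Kuhn and Tucker (1951) and Geoffrion (1968), and the use of tangent directions in the objective space to Borwein (1977). For $l=0$, [Theorem 3.1, Shao and Tsujioka (2000)] states that a weakly-local properly efficient solution satisfies the nonsmooth maximum principle with all weights positive. Zhu (2000) and Bellaassali and Jourani (2004) treat endpoint constraints and general preferences. These results rest on the absence of admissible outcomes from a preferred set. In mathematical programming, positive weights are also obtained from regularity conditions on the derivatives of the objectives; see Maeda (1994) and Giorgi, Jiménez and Novo (2009).

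We show that the *presence* of improper directions can also force positive weights. At a normal process, if no multiplier has all weights positive, then $Z$ is a *continuum*, that is, nonempty, compact and connected. Normality is automatic when $l=0$. Nonemptiness of $Z$ yields the theorem of Shao and Tsujioka, and connectedness is the new assertion. The usual scalarization does not reach it. Indeed, if $Z\ne\emptyset$, then $\pi_*$ does not locally minimize $\varphi\circ F$ for any Lipschitz $\varphi$ whose generalized gradient at $F(\pi_*)$ consists of positive vectors.

The two cases "empty" and "disconnected" parallel local minima and critical points of mountain-pass type; see Hofer (1985). Our proof combines smoothing of the data, as in Warga (1975), with a pseudo-gradient flow of the kind used in nonsmooth critical point theory by Chang (1981).

Section 2 constructs a deformation of the outcomes when multipliers are absent. Section 3 derives the Kuhn–Tucker conditions. Section 4 shows that the conditions on $Z$ are necessary as well as sufficient.

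## 2. Preliminaries

The following hypotheses are in force throughout.

(A1): $D$ and $S$ are closed, and the graph of $U$ is $\mathcal L\times\mathcal B$ measurable.

(A2): $g$ is Lipschitz near $x_*(1)$.

(A3): For each control $u$ there are finite measurable functions $r_u(t)>0$ and $\kappa_u(t)\geq 0$ such that $f(t,\cdot,u(t))$ is $\kappa_u(t)$-Lipschitz on the ball of radius $r_u(t)$ about $x_*(t)$. For $u=u_*$, the radius is a constant $r_*$ and $\kappa:=\kappa_{u_*}$ is integrable.

(A4): $f$ is $\mathcal L\times\mathcal B$ measurable.

We may assume that $r_*\le1$ and that $g$ is Lipschitz on the ball of radius $r_*$ about $x_*(1)$. All radii $r$ below satisfy $r\le r_*$.

REMARK. Shao and Tsujioka also take $U(t)$ compact, and they require measurability only after a control has been substituted into $f$. We use joint measurability only to obtain the pointwise maximum in (2.3). Under their version of (A4), the proofs give (2.3) as an a.e. inequality for each control separately.

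The symbols $\partial$, $T_D$ and $N_D$ denote the generalized gradient, tangent cone and normal cone of Clarke (1983). We write $\Delta_N$ for the unit simplex of $R^N$, and $\mathbf 1:=(1,\dots,1)\in R^k$. For $\nu=(\lambda,\mu)\in R^k\times R^l$, put

$$
H(t,x,p,u,\nu):=\langle p,\Phi(t,x,u)\rangle-\langle\nu,G(t,x,u)\rangle .
$$

A *multiplier* is a triple $(\lambda,\mu,p)$, with $\lambda\in R^k_+$, $\mu\in N_S(\bar F(\pi_*))$ and $p\in AC([0,1],R^m)$, such that

$$
-\dot p(t)\in\partial_xH(t,x_*(t),p(t),u_*(t),\nu)\ \ a.e.,\qquad -p(1)\in\partial\langle\nu,g\rangle(x_*(1)), \tag{2.1}
$$

$$
p(0)\in N_D(x_*(0)), \tag{2.2}
$$

$$
H(t,x_*(t),p(t),u_*(t),\nu)=\max_{v\in U(t)}H(t,x_*(t),p(t),v,\nu)\quad a.e. \tag{2.3}
$$

It is a *Kuhn–Tucker multiplier* if $\lambda_i>0$ for every $i$. The process $\pi_*$ is *normal* if no multiplier has $\lambda=0$ and $\mu\ne0$. When $l=0$, it is always normal.

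**Reduction to $S=\{0\}$.** Adjoin a state $\sigma\in R^l$ with $\dot\sigma=0$ and $\sigma(0)\in S$, and replace the constraint by $\bar F-\sigma(1)=0$. The admissible processes of the two problems correspond one to one. Since $\bar F$ is $d_r$-continuous near $\pi_*$, the correspondence preserves convergence and continuity there, and hence preserves $T$. The costate of $\sigma$ is the constant $\mu$, and $N_{D\times S}=N_D\times N_S$, so the multipliers also correspond. In the proofs we therefore take $S=\{0\}$.

**The outcome map.** Extend $f(t,\cdot,u_*(t))$ and $g$ from the balls of radius $r_*$ to $R^m$ by composing with the projections onto these balls. Call the extensions $f^0(t,\cdot)$ and $g^0$. For $\eta>0$, let $f^\eta(t,\cdot)$ and $g^\eta$ be their mollifications of radius $\eta$.

Let $E:=C([0,1],R^{m+k+l})$ with the supremum norm. For $a\in E$ and $\eta\ge0$, solve

$$
(x(t),q(t))=(x_*(0),0)+a(t)+\int_0^tf^\eta(s,x(s))\,ds \tag{2.4}
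$$

and put

$$
\Psi^\eta(a)=(\Psi^\eta_1(a),\Psi_2^\eta(a)):=q(1)+g^\eta(x(1))-J(\pi_*)\in R^k\times R^l .
$$

Write $\Psi:=\Psi^0$, so that $\Psi(0)=0$. By Gronwall's inequality there is $L>0$ such that every $\Psi^\eta$ is $L$-Lipschitz and $|\Psi^\eta-\Psi|\le L\eta$. For $\eta>0$ the map $\Psi^\eta$ is continuously differentiable.

To a process $\pi=(x,u)$ with $d_r(\pi,\pi_*)\le r$ we attach the element

$$
a(\pi)(t):=(x(0)-x_*(0),0)+\int_0^t\big[f(s,x(s),u(s))-f(s,x(s),u_*(s))\big]ds
$$

of $E$. For such processes the definitions give

$$
\Psi(a(\pi))=(y(\pi),\bar F(\pi)),\qquad\|a(\pi)-a(\pi')\|\le2d_r(\pi,\pi'). \tag{2.5}
$$

A *variation* is an element of $E$ of the form

$$
b(t)=(\xi,0)+\int_0^tw(s)\,ds,\qquad w(s)=f(s,x_*(s),v(s))-f(s,x_*(s),u_*(s)),
$$

where $\xi\in T_D(x_*(0))$ and $v\in\mathcal U_r$ for some $r$. Conditions (2.2) and (2.3) together are equivalent to

$$
\ell(\nu,p;b):=\langle p(0),\xi\rangle+\int_0^1\langle(p(t),-\nu),w(t)\rangle\,dt\le0\quad\text{for every variation } b. \tag{2.6}
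$$

They clearly imply (2.6). Conversely, the choice $v=u_*$ in (2.6) gives (2.2). If (2.3) fails, measurable selection gives a control $v$ with a strictly larger Hamiltonian on a set of positive measure. Shrink this set so that $1/r_v$, $\kappa_v$ and $|f(t,x_*,v)|$ are bounded on it, and replace $v$ by $u_*$ elsewhere. With $\xi=0$, the resulting variation violates (2.6).

Given variations $b_1,\dots,b_N$ with data $(\xi_i,v_i,w_i)$, write $B\alpha:=\sum_i\alpha_ib_i$ and $\beta:=\max_i\|b_i\|$. The first lemma realizes these variations from any process near $\pi_*$.

LEMMA 2.1. *Let $v_1,\dots,v_N\in\mathcal U_r$. There is $C>0$ such that each $\epsilon\in(0,1)$ admits $\delta>0$ with the following property. If $\pi=(x,u)$ is a process with $d_r(\pi,\pi_*)<\delta$, and $\alpha\in R^N_+$ has $s:=\sum_i\alpha_i<\delta$, then some process $\pi'=(x',u')$ satisfies*

$$
\|a(\pi')-a(\pi)-B\alpha\|\le\epsilon s,\qquad d_r(\pi',\pi)\le Cs,\qquad\operatorname{meas}\{u'\ne u\}\le s .
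$$

PROOF. We may assume $s>0$ and $\delta\le1$. The vector $s^{-1}\sum_i\alpha_i\xi_i$ lies in a fixed compact subset of the convex cone $T_D(x_*(0))$. By the sequential description of Clarke's tangent cone, for small $\delta$ there is $x'(0)\in D$ with

$$
\Big|x'(0)-x(0)-\sum_i\alpha_i\xi_i\Big|\le\epsilon s/3 .
$$

Put $\omega(t):=\|f(t,\cdot,u(t))-f(t,\cdot,u_*(t))\|_{t,r}$, and define $\omega_i$ in the same way from $v_i$. Then $\int\omega<\delta$. Let $M:=\max_i\int\omega_i$.

Divide $[0,1]$ into intervals $I$ with $\sum_i\int_I|w_i|\le\epsilon s/3$. Lyapunov's convexity theorem, applied on each $I$, gives disjoint measurable sets $E_1,\dots,E_N$ such that

$$
\int_{E_i\cap I}(1,\omega,\omega_i,w_i)\,dt=\alpha_i\int_I(1,\omega,\omega_i,w_i)\,dt .
$$

In particular,

$$
\sup_t\Big|\sum_i\int_0^t(1_{E_i}-\alpha_i)w_i\Big|\le\epsilon s/3 .
$$

Set $u':=v_i$ on $E_i$ and $u':=u$ elsewhere. Then $\operatorname{meas}\{u'\ne u\}\le s$ and

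$$
\int_0^1\|f(t,\cdot,u')-f(t,\cdot,u)\|_{t,r}\,dt\le(1+M)s .
$$

In the tube of radius $r$ about $x_*$, the Lipschitz constant of $f(t,\cdot,u(t))$ is at most $\kappa+\omega$. Hence the trajectory of $u'$ starting at $x'(0)$ satisfies $|x'(t)-x(t)|\le C_1s$ while it remains in the tube. The constant $C_1$ is independent of $\pi$, $\alpha$ and $\epsilon$. If $(1+C_1)\delta<r$, this trajectory exists on all of $[0,1]$, and $d_r(\pi',\pi)\le(C_1+1+M)s$.

Finally, consider the integrand of $a(\pi')-a(\pi)$. Outside $\bigcup_iE_i$ its norm is at most $C_1s\,\omega$. On $E_i$ it differs from $w_i$ by at most $(1+C_1)\delta\omega_i+\omega$. These errors have total integral at most $\big(C_1+(1+C_1)M+1\big)\delta s$, which is below $\epsilon s/3$ for small $\delta$. □

Next we record the standard closure property of adjoint arcs.

LEMMA 2.2. *Let $\nu_j\to\nu$, let $0\le\eta_j\to0$, and let $x_j\to x_*$ uniformly. Suppose that*

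$$
-\dot p_j(t)\in\partial\langle(p_j(t),-\nu_j),f^{\eta_j}(t,\cdot)\rangle(x_j(t))\ \ a.e.,\qquad-p_j(1)\in\partial\langle\nu_j,g^{\eta_j}\rangle(x_j(1)).
$$

*Then a subsequence of $(p_j)$ converges uniformly to a solution $p$ of (2.1).*

PROOF. Gronwall's inequality bounds the $p_j$ uniformly, so $|\dot p_j|$ is at most a fixed multiple of $\kappa$. Along a subsequence, $p_j\to p$ uniformly and $\dot p_j\to\dot p$ weakly in $L^1$.

The gradient of a mollification is an average of nearby gradients, and the generalized gradient is upper semicontinuous with convex values. Thus the distance from $-\dot p_j(t)$ to $\partial_xH(t,x_*(t),p(t),u_*(t),\nu)$ tends to zero a.e. Mazur's lemma gives the differential inclusion. The terminal condition follows from the same two properties of the generalized gradient. □

For a nonempty compact convex set $\Lambda\subset\Delta_k$, define

$$
\chi(y):=\max_{\lambda\in\Lambda}\langle\lambda,y\rangle,\qquad T_\Lambda:=\{z\in T:\chi(z)<0\}.
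$$

The function $\chi$ is sublinear and $1$-Lipschitz. The remaining lemmas use the assumption

$(N_\Lambda)$: $\pi_*$ is normal, and no multiplier has $\lambda\in\Lambda$.

LEMMA 2.3. *Under $(N_\Lambda)$ there are variations $b_1,\dots,b_N$ and numbers $c,\delta_0,\delta_1>0$ with the following properties for every $e\in R^l$ with $|e|\le c$.*

*(i) If $\|a\|<\delta_0$ and $0<\eta<\delta_0$, then some $\alpha\in\Delta_N$ satisfies*

$$
\chi(D\Psi_1^\eta(a)B\alpha)\le-c,\qquad D\Psi_2^\eta(a)B\alpha=e .
$$

*(ii) For each $\epsilon>0$ there is a continuous map $\alpha(s,a)\in R^N_+$, defined for $0\le s\le\delta_1$ and $\|a\|\le\delta_1$, such that $\sum_i\alpha_i(s,a)=s$ and*

$$
\chi\big(\Psi_1(a+B\alpha(s,a))-\Psi_1(a)\big)\le-cs+\epsilon, \tag{2.7}
$$

$$
\big|\Psi_2(a+B\alpha(s,a))-\Psi_2(a)-se\big|\le\epsilon. \tag{2.8}
$$

PROOF. (i) Consider the compact set

$$
\mathcal N:=\{(\tau\lambda,\mu):\lambda\in\Lambda,\ \tau\ge0,\ \tau+|\mu|=1\}.
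$$

By Lemma 2.2, the pairs $(\nu,p)$ with $\nu\in\mathcal N$ that satisfy (2.1) form a compact set $\mathcal P$. None of them satisfies (2.6). Indeed, $\tau=0$ would contradict normality, and for $\tau>0$ division by $\tau$ would give a multiplier with weight in $\Lambda$. By compactness there are variations $b_1,\dots,b_N$ and $c>0$ such that

$$
\max_i\ell(\nu,p;b_i)>c\quad\text{on }\mathcal P .
$$

For $\eta>0$, differentiation of (2.4) and integration by parts give

$$
\langle\nu,D\Psi^\eta(a)b\rangle=-\ell(\nu,p;b). \tag{2.9}
$$

Here $p$ solves the smooth adjoint equation of Lemma 2.2 along the solution $x$ of (2.4). This solution tends to $x_*$ as $(a,\eta)\to0$. Lemma 2.2 therefore yields $\delta_0>0$ such that

$$
\min_i\langle\nu,D\Psi^\eta(a)b_i\rangle<-c\qquad(\nu\in\mathcal N,\ \|a\|<\delta_0,\ 0<\eta<\delta_0). \tag{2.10}
$$

Suppose that the compact convex set $D\Psi^\eta(a)B\Delta_N$ misses the closed convex set

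$$
\{\chi\le-c\}\times\{e\}=\big(-c\mathbf 1+\{\chi\le0\}\big)\times\{e\}.
$$

Then some $\nu\ne0$ has its minimum on the first set strictly above its supremum on the second. That supremum is finite, so the first component of $\nu$ lies in the polar of $\{\chi\le0\}$, which is $R_+\Lambda$. After scaling, $\nu=(\tau\lambda,\mu)\in\mathcal N$. The supremum equals $-c\tau+\langle\mu,e\rangle\ge-c$, contrary to (2.10).

(ii) Put $\delta_1:=\delta_0/(2+2\beta)$, and fix $\eta\in(0,\delta_0)$ with $4L\eta\le\epsilon$. The conditions

$$
\chi(D\Psi_1^\eta(a)B\alpha)<-c+\frac{\epsilon}{2\delta_1},\qquad|D\Psi_2^\eta(a)B\alpha-e|<\frac{\epsilon}{2\delta_1}
$$

are open in $a$ and convex in $\alpha$. By (i) and a locally Lipschitz partition of unity, they are satisfied by $\alpha=V(a)$ for some locally Lipschitz map $V:\{\|a\|<\delta_0\}\to\Delta_N$. Solve

$$
\frac{\partial\alpha}{\partial s}=V(a+B\alpha),\qquad\alpha(0,a)=0 .
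$$

The solution is nonnegative, has coordinate sum $s$, and satisfies $\|a+B\alpha\|\le\delta_0/2$ on the stated domain. Hence it exists there and is continuous in $(s,a)$.

Integrate the two conditions along this solution and use the sublinearity of $\chi$. This gives (2.7) and (2.8) for $\Psi^\eta$, with error $\epsilon/2$. Replacing $\Psi^\eta$ by $\Psi$ adds at most $2L\eta\le\epsilon/2$. □

From now on $B$ refers to the variations of Lemma 2.3.

LEMMA 2.4. *Assume $(N_\Lambda)$. Let $\pi_j\to\pi_*$ be admissible, and let $\alpha^j\in R^N_+$ have coordinate sums $s_j>0$ with $s_j\to0$. Put $(Y_j,h_j):=\Psi(a(\pi_j)+B\alpha^j)$. If*

$$
h_j=o(s_j)\quad\text{and}\quad\liminf_j|Y_j|/s_j>0,
$$

*then every cluster point of $Y_j/|Y_j|$ belongs to $T$.*

PROOF. Choose $r$ suitable both for the sequence $\pi_j$ and for $v_1,\dots,v_N$. Lemma 2.1 and (2.5) give processes $\pi_j'\to\pi_*$ with

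$$
y(\pi_j')=Y_j+o(s_j),\qquad\bar F(\pi_j')=o(s_j).
$$

It suffices to move $\pi_j'$ to an admissible process by a $d_r$-distance $o(s_j)$.

Let $\pi$ be a process sufficiently close to $\pi_*$ with $h:=\bar F(\pi)\ne0$. Apply (2.8) at $a(\pi)$ with

$$
s=|h|/c,\qquad e=-ch/|h|,\qquad\epsilon=|h|/4 .
$$

Then apply Lemma 2.1 with a fixed tolerance not exceeding $c/(4L)$. We obtain a process $\pi'$ with

$$
|\bar F(\pi')|\le|h|/2,\qquad d_r(\pi',\pi)\le C|h|/c,\qquad\operatorname{meas}\{u'\ne u\}\le|h|/c .
$$

Iterate this step from $\pi_j'$, stopping if the constraint is met. The total distance travelled is at most $2C|\bar F(\pi_j')|/c=o(s_j)$. For large $j$, the iterates therefore remain in the neighborhood where the step is available.

If the iteration does not stop, the trajectories converge uniformly. By the Borel–Cantelli lemma, the controls are eventually constant at almost every $t$. Fatou's lemma shows that the limit control lies in $\mathcal U_r$ and that the convergence holds in $d_r$. Since $D$ is closed, the limit is a process. By (2.5) it satisfies $\bar F=0$. □

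Let $P$ be a nonempty compact metric space. A *converging family* over $P$ is a sequence of admissible processes $\pi_j(\theta)$, $\theta\in P$, with these properties for one fixed $r$: each map $\theta\mapsto\pi_j(\theta)$ is $d_r$-continuous, $\sup_\theta d_r(\pi_j(\theta),\pi_*)\to0$, and $y_j(\theta):=y(\pi_j(\theta))$ never vanishes.

LEMMA 2.5. *Assume $(N_\Lambda)$.*

*(i) The set $T_\Lambda$ is nonempty.*

*(ii) Let a converging family satisfy $\chi(y_j(\theta))\le-c_0|y_j(\theta)|$ for some $c_0>0$ and all $j,\theta$. Then there is a compact set $Q\subset T_\Lambda$ with the following property. For large $j$, the map $y_j/|y_j|$ is joined to a constant map by a homotopy $\Gamma_j$, and $\sup\operatorname{dist}(\Gamma_j,Q)\to0$.*

PROOF. (i) Use Lemma 2.3(ii) with $a=0$, $e=0$, $s=s_j\downarrow0$ and $\epsilon=s_j^2$. Then apply Lemma 2.4 with $\pi_j=\pi_*$. Since $\chi(Y_j)\le-cs_j+s_j^2$ and $|Y_j|\le L\beta s_j$, every resulting direction lies in $T_\Lambda$.

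(ii) Put

$$
a_j(\theta):=a(\pi_j(\theta)),\quad A_j:=\max_\theta\|a_j(\theta)\|,\quad R_j:=\sqrt{A_j},\quad\epsilon_j:=\frac1j\min_\theta|y_j(\theta)| .
$$

Then $A_j\to0$ and $0<\epsilon_j\le LA_j$. Let $\alpha^j(s,a)$ be given by Lemma 2.3(ii) for $e=0$ and $\epsilon=\epsilon_j$. Define

$$
Y_j(\theta,s,\tau):=\Psi_1\big(\tau a_j(\theta)+B\alpha^j(s,\tau a_j(\theta))\big).
$$

Let $(s,\tau)$ run along the segment from $(0,1)$ to $(R_j,1)$, and then along the segment from $(R_j,1)$ to $(R_j,0)$. This deforms $y_j(\theta)$ into a vector independent of $\theta$.

For large $j$, inequality (2.7) gives on the first segment

$$
\chi(Y_j)\le-\tfrac12c_0|y_j(\theta)|-cs,\qquad|Y_j|\le|y_j(\theta)|+L\beta s,
$$

and on the second

$$
\chi(Y_j)\le2LA_j-cR_j\le-\tfrac12cR_j,\qquad|Y_j|\le L(A_j+\beta R_j).
$$

Thus, throughout the deformation, $Y_j\ne0$, $|Y_j|\ge cs/2$ and $\chi(Y_j)\le-c_1|Y_j|$, where $c_1>0$ is independent of $j$. Set

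$$
\Gamma_j:=Y_j/|Y_j|,\qquad Q:=\{z\in T:\chi(z)\le-c_1\}.
$$

It remains to show that every cluster point of a sequence $\Gamma_j(\theta_j,s_j,\tau_j)$ belongs to $T$. After passing to a subsequence, one of three cases occurs.

*Case 1: $\tau_j=1$ and $s_j=o(|y_j(\theta_j)|)$.* Then $Y_j=y_j(\theta_j)+o(|y_j(\theta_j)|)$, and the definition of $T$ applies.

*Case 2: $\tau_j=1$ and $s_j/|y_j(\theta_j)|$ is bounded away from zero.* Then $\epsilon_j=o(s_j)$. Since $\Psi_2(a_j(\theta_j))=0$, inequality (2.8) allows us to apply Lemma 2.4 to $\pi_j(\theta_j)$.

*Case 3: $s_j=R_j$.* Put $\bar\alpha^j:=\alpha^j(R_j,\tau_ja_j(\theta_j))$. The Lipschitz property of $\Psi$ and (2.8) give

$$
|Y_j-\Psi_1(B\bar\alpha^j)|\le LA_j,\qquad|\Psi_2(B\bar\alpha^j)|\le3LA_j .
$$

Both bounds are $o(R_j)$, so Lemma 2.4 applies to the constant sequence $\pi_*$. □

The elements $\tau a_j(\theta)$ need not come from processes. Flowing first for a time $R_j\gg A_j$ makes this harmless, which is why no connectedness of $D$, $S$ or $U(t)$ is required.

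## 3. Kuhn–Tucker conditions for (MCP)

We can now prove the main result.

THEOREM 3.1. *Let (A1)–(A4) hold, and let $\pi_*$ be a normal admissible process (normality being automatic if $l=0$).*

*(i) If $Z$ is empty or disconnected, there is a multiplier $(\lambda,\mu,p)$ satisfying (2.1)–(2.3) with $\lambda_i>0$ for all $i=1,\dots,k$.*

*(ii) Let $\Lambda\subset\Delta_k$ be nonempty, compact and convex. If*

$$
T_\Lambda=\{z\in T:\langle\lambda,z\rangle<0\ \text{ for all }\lambda\in\Lambda\}
$$

*is empty or disconnected, there is a multiplier with $\lambda\in\Lambda$.*

PROOF. We begin with (ii). If no such multiplier exists, then $(N_\Lambda)$ holds, and $T_\Lambda\ne\emptyset$ by Lemma 2.5(i).

Take $z,z'\in T^0\cap T_\Lambda$. Their defining sequences form a converging family over a two-point space. After finitely many terms are discarded, Lemma 2.5(ii) applies to this family. The image of $\Gamma_j$ consists of two paths with a common end point, so it is a continuum in the unit sphere. A subsequence of these continua converges in the Hausdorff metric. Its limit is a continuum that contains $z$ and $z'$ and lies in $Q\subset T_\Lambda$.

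Thus $T^0\cap T_\Lambda$ lies in a single component of $T_\Lambda$. It is dense in $T_\Lambda$, because $T_\Lambda$ is relatively open in $T$. Hence $T_\Lambda$ is connected, which proves (ii).

For (i), suppose that there is no Kuhn–Tucker multiplier. For $0<\epsilon\le1/k$, put

$$
\Lambda(\epsilon):=\{\lambda\in\Delta_k:\lambda_i\ge\epsilon\ \text{ for all } i\}.
$$

By (ii), the sets $\overline{T_{\Lambda(\epsilon)}}$ are continua. They decrease as $\epsilon\downarrow0$, and each contains $Z$. A point $z$ common to all of them satisfies $\langle\lambda,z\rangle\le0$ for every positive $\lambda$, and so belongs to $Z$. Therefore

$$
Z=\bigcap_{\epsilon}\overline{T_{\Lambda(\epsilon)}}. \tag{3.1}
$$

A decreasing intersection of continua is a continuum. So $Z$ is nonempty and connected, which proves (i). □

The empty case contains Theorem 3.1 of Shao and Tsujioka (2000), because $\partial\langle\lambda,g\rangle\subset\sum_i\lambda_i\partial g_i$.

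COROLLARY 3.2. *If $\pi_*$ is normal and weakly-local properly efficient with constant $K$, there is a multiplier with $\sum_i\lambda_i=1$ and $\lambda_i\ge1/(k(K+1))$ for all $i$.*

PROOF. For $\Lambda=\Lambda(1/(k(K+1)))$ we have

$$
(K+1)\chi(z)=\frac1k\sum_iz_i+K\max_iz_i .
$$

By (1.1), this is nonnegative on $T$. Hence $T_\Lambda=\emptyset$, and Theorem 3.1(ii) applies. □

Taking $\Lambda$ to be a singleton lets us prescribe the weight. For two objectives this strengthens the conclusion even at properly efficient solutions.

Let $k=2$, and let $\pi_*$ be weakly-local efficient. Then no vector of $T$ has two negative entries. Define the limiting trade-off rates

$$
\rho_1:=\sup\{-z_1/z_2:z\in T,\ z_1<0\},\qquad\rho_2:=\sup\{-z_2/z_1:z\in T,\ z_2<0\}.
$$

We use the conventions $\sup\emptyset=0$, $1/\infty=0$, and $s/0=\infty$ for $s>0$.

COROLLARY 3.3. *Let $k=2$, and let $\pi_*$ be normal and weakly-local efficient. For every $\rho\in(0,\infty)$ in the closed interval with end points $\rho_1$ and $1/\rho_2$, taken in either order, there is a multiplier with $\lambda=(1,\rho)$. In particular, a Kuhn–Tucker multiplier can fail to exist only if one of $\rho_1,\rho_2$ is zero and the other is infinite.*

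PROOF. The set $\{z\in T:z_1+\rho z_2<0\}$ is the disjoint union of two relatively open parts, on which $z_1<0$ and $z_2<0$ respectively. The first part is nonempty exactly when $\rho<\rho_1$. The second is nonempty exactly when $\rho>1/\rho_2$.

The set is therefore empty for $\rho_1\le\rho\le1/\rho_2$ and disconnected for $1/\rho_2<\rho<\rho_1$. In both cases Theorem 3.1(ii) applies with $\Lambda=\{(1,\rho)/(1+\rho)\}$.

To reach a finite positive end point of the second interval, normalize the multipliers by $|\nu|=1$ and pass to the limit, using Lemma 2.2 and (2.6). By normality the limit has $\lambda\ne0$, and it can be rescaled. □

The interval cannot be enlarged. Consider

$$
\dot x=u\in[-1,1],\qquad x(0)=0,\qquad F=g(x(1)),\qquad\pi_*=(0,0). \tag{3.2}
$$

The maximum condition forces $p=0$, so $\lambda$ is the weight of a multiplier exactly when $0\in\partial\langle\lambda,g\rangle(0)$. For given $\rho_1,\rho_2\in(0,\infty)$, take

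$$
g(x)=x^+(-\rho_1,1)+x^-(1,-\rho_2),\qquad x^\pm:=\max\{\pm x,0\}.
$$

The two slopes of $\langle(1,\rho),g\rangle$ are $\rho-\rho_1$ and $\rho\rho_2-1$. They enclose zero precisely on the stated interval.

REMARK. In (3.2), take instead $g(x)=(x^2-x^+,\ x^2-x^-)$. Then $\pi_*$ is efficient but not properly efficient, and $Z=\{(-1,0),(0,-1)\}$. For positive $\lambda$ we have $\partial\langle\lambda,g\rangle(0)=[-\lambda_1,\lambda_2]\ni0$, in agreement with Theorem 3.1. The limiting subdifferential is $\{-\lambda_1,\lambda_2\}$, which misses zero. Thus, when $Z$ is disconnected, it cannot replace Clarke's gradient in the terminal condition of (2.1).

If $Z$ is connected, positive weights can still be forced by the way in which the processes trace it.

THEOREM 3.4. *Let $\pi_*$ be normal. Suppose that, for some converging family over $P$, the maps $y_j/|y_j|$ converge uniformly to $\zeta:P\to Z$. If there is an open set $O\supset Z$ in $R^k$ within which $\zeta$ is not homotopic to a constant, then a Kuhn–Tucker multiplier exists.*

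PROOF. Suppose not. By (3.1), there is $\Lambda=\Lambda(\epsilon)$ with $\overline{T_\Lambda}\subset O$. Since $\chi\circ\zeta<0$ on the compact space $P$, Lemma 2.5(ii) applies to a tail of the family. For large $j$, the homotopy $\Gamma_j$ lies in $O$. So does the straight-line homotopy from $\zeta$ to $y_j/|y_j|$. Together they contract $\zeta$ in $O$, a contradiction. □

## 4. Necessary and sufficient conditions on the improper directions

At an efficient solution, $Z$ is a compact subset of

$$
\Sigma:=\{z\in R^k:|z|=1,\ \max_iz_i=0\}.
$$

Every compact set $Z_0\subset\Sigma$ occurs. To see this, take $m=k$, $l=0$, $U(t)=\{0\}$ and

$$
\Phi=0,\qquad G=0,\qquad D=\{0\}\cup R_+Z_0,\qquad g(x)=x+|x|^2\mathbf 1. \tag{4.1}
$$

For $0\neq x\in D$, the vector $g(x)$ has a positive entry. Hence the zero process is efficient, and it has $T=Z=Z_0$.

We say that $Z_0$ *forces positive weights* in a class of problems if, in every problem of that class, every normal efficient solution with $Z=Z_0$ has a Kuhn–Tucker multiplier.

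THEOREM 4.1. *A compact set $Z_0\subset\Sigma$ forces positive weights in the class (A1)–(A4) if and only if it is empty or disconnected. For every continuum $Z_0\subset\Sigma$, there is a counterexample with $m=n=1$, $l=0$, $g=0$ and compact control sets.*

PROOF. [Sufficiency] This is Theorem 3.1(i).

[Necessity] Let $Z_0\subset\Sigma$ be a continuum, and fix $z_0\in Z_0$. The connected set $Z_0+(0,1/j]\mathbf 1$ is contained in the open set

$$
O_j:=\{y\notin-R^k_+:\operatorname{dist}(y,Z_0)<2\sqrt k/j\}.
$$

Hence $O_j$ contains a polygonal path from $z_0+\mathbf 1/j$ to $z_0+\mathbf 1/(j+1)$ that visits a finite $1/j$-net of $Z_0+\mathbf 1/j$. Traverse this path with speed at most $1/j$, taking at least one unit of time. Concatenation gives a bounded Lipschitz curve

$$
\gamma:[0,\infty)\to R^k\setminus(-R^k_+).
$$

Its cluster set at infinity is $Z_0$, and $\gamma'(\tau)\to0$ as $\tau\to\infty$ through points of differentiability.

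Define $\psi(s):=s\,\gamma(\,|\log|s||\,)$ for $s\ne0$, and $\psi(0):=0$. This function is Lipschitz. For almost every $s\in(-1,1)$,

$$
\psi'(s)=\gamma(\tau)-\gamma'(\tau),\qquad\tau=\log(1/|s|).
$$

Consequently

$$
\partial\langle\lambda,\psi\rangle(0)=\operatorname{co}\{\langle\lambda,z\rangle:z\in Z_0\}. \tag{4.2}
$$

Consider $\dot x=u$, $x(0)=0$ and $g=0$, with

$$
\begin{cases}U(t)=[0,1],\quad G(t,x,u)=0,&t\le1/2,\\[2pt]U(t)=\{0\},\quad\ \ G(t,x,u)=2\psi(x),&t>1/2.\end{cases}
$$

Then $F(x,u)=\psi(s)$, where $s=x(1/2)$ ranges over $[0,1/2]$. For $s>0$ the vector $\psi(s)$ has a positive entry, so $\pi_*=(0,0)$ is efficient. Moreover $d_r(\pi,\pi_*)=2s$, and therefore $T=Z=Z_0$.

Let $\lambda\in R^k_+$. Condition (2.1) says that $p(1)=0$, that $\dot p\in2\partial\langle\lambda,\psi\rangle(0)$ on $(1/2,1)$, and that $p$ is constant on $[0,1/2]$. Condition (2.2) is void, and (2.3) says that $p(1/2)\le0$. The set (4.2) lies in $(-\infty,0]$. Hence a multiplier with weight $\lambda$ exists exactly when

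$$
\langle\lambda,z\rangle=0\quad\text{for some }z\in Z_0 . \tag{4.3}
$$

No positive $\lambda$ satisfies (4.3). □

REMARK. For $k\ge3$, the whole of $\Sigma$ is a continuum. With $Z_0=\Sigma$, condition (4.3) holds for every weight with a zero entry and for no other. Thus multipliers of a nonsmooth problem cannot in general be added, even at an efficient solution.

The proof of Theorem 3.1 in Shao and Tsujioka (2000) ends by adding $k$ multipliers. It uses additivity of $\partial_xH$ in $(p,\lambda)$, which fails in general. Corollary 3.2 obtains their conclusion without that step.

For smooth data, multipliers can be added, and more sets force positive weights. Call the data *strictly differentiable* if $g$ is strictly differentiable at $x_*(1)$, and $f(t,\cdot,u_*(t))$ is strictly differentiable at $x_*(t)$ for a.e. $t$. Call $Z_0$ *star-shaped* if there is $v\in Z_0$ with $Z_0+R_+v\subset R_+Z_0$. In particular, the empty set is not star-shaped.

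THEOREM 4.2. *A compact set $Z_0\subset\Sigma$ forces positive weights among the problems satisfying (A1)–(A4) with strictly differentiable data if and only if it is not star-shaped.*

PROOF. [Necessity] Let $Z_0$ be star-shaped about $v$, and consider (4.1). Since $D+R_+v\subset D$, we have $v\in T_D(0)$. Every multiplier has $p\equiv-\lambda$, so (2.2) gives $\langle\lambda,v\rangle\ge0$. This excludes positive $\lambda$.

[Sufficiency] Suppose that a normal process has no Kuhn–Tucker multiplier. We show that its set $Z$ is star-shaped. Fix $\epsilon\in(0,1/k]$, and apply Lemma 2.3 to $\Lambda(\epsilon)$.

For each $\nu$, condition (2.1) is now a linear terminal value problem with a unique solution. By (2.9) and Lemma 2.2, the matrices $D\Psi^\eta(a)B$ converge to a matrix $M$ as $(a,\eta)\to0$. Lemma 2.3(i) with $e=0$ then gives, in the limit, $\alpha\in\Delta_N$ such that $M\alpha=(w,0)$ and $\chi(w)\le-c$. Integrating $D\Psi^\eta$ along a segment and letting $\eta\to0$, we obtain

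$$
\Psi(a+sB\alpha)=\Psi(a)+s(w,0)+o(s)\qquad\text{as }a\to0,\ s\downarrow0 . \tag{4.4}
$$

Put $v_\epsilon:=w/|w|$. Lemma 2.4, applied with $\pi_j=\pi_*$, shows that $v_\epsilon\in T_{\Lambda(\epsilon)}$.

Now let $z\in T^0$ be defined by the sequence $\pi_j$, and let $\tau>0$. Use (4.4) with $a=a(\pi_j)$ and $s=\tau|y(\pi_j)|/|w|$. If $z+\tau v_\epsilon\ne0$, Lemma 2.4 shows that the direction of this vector belongs to $T$. In either case $z+\tau v_\epsilon\in R_+T$. Since this cone is closed,

$$
T+R_+v_\epsilon\subset R_+T .
$$

Let $v$ be a cluster point of $v_\epsilon$ as $\epsilon\downarrow0$. Then $v\in Z$ by (3.1), and $T+R_+v\subset R_+T$. Intersecting with $-R^k_+$ gives $Z+R_+v\subset R_+Z$, as required. □
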